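# Erasing Service Slowdown from Observational Data: Persistent-Idle Routing in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive routing can hide a slow server from a particular statistic of the queue lengths. We ask whether it can hide the server from every such statistic, and how far apart the measurements must be for this to happen. We answer both questions for the Persistent-Idle policy, with Poisson arrivals, a fixed number $K$ of exponential servers and a fixed number of steady-state snapshots, as the load $\rho$ tends to one.

With independent snapshots, no rule based on queue lengths locates the slow server asymptotically better than a random guess. For $K\ge3$ and snapshots taken $L$ time units apart, there is a threshold of order $L_*=\frac1{1-\rho}\log\frac1{1-\rho}$. If $1\ll L\ll L_*$, two snapshots locate a slowdown of known size with probability tending to one. If $L\gg L_*$, queue lengths are again no better than a guess. These results rest on a heavy-traffic limit for Persistent-Idle in total variation: the scaled number of jobs is Gamma distributed, and the jobs are split uniformly at random among the servers, whatever their speeds.

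*Keywords: adaptive information erasure, slowdown detection, Persistent-Idle, heavy traffic, sampling interval.*

## 1. Introduction

The operator of a service system often sees its servers only through their queues. When jobs are routed adaptively, the queues reflect the dispatcher's reaction to a fault as much as the fault itself.

Kuang and Mendelson (2024) studied this difficulty for $K$ parallel servers, one of which has slowed down. Under join-the-shortest-queue (JSQ), they showed that relative threshold tests on continuous, scale-invariant marginal statistics fail in heavy traffic. They called the effect *adaptive information erasure*. Their remedy is the *potential action*, which records where the dispatcher would send a job arriving at the moment of measurement.

Under JSQ, the potential action is itself computed from the queue lengths. The evidence is therefore still in the data, although one family of tests misses it. By their results, the same holds for every symmetric, maximally stable policy without memory.

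This paper asks whether a dispatcher that does not know the service rates can remove the evidence from the queue lengths altogether, and how long the removal takes. We study the Persistent-Idle (PI) policy of Atar et al. (2020), one of Kuang and Mendelson's examples of a maximally stable policy. PI sends a job to an idle server if there is one, and otherwise repeats its previous decision. Its only memory is one server index.

### 1.1. Preview of Main Results

The number of servers and the number of snapshots are fixed throughout, and the load $\rho=1-\epsilon$ tends to one.

Our first result identifies the steady state of PI in total variation (Theorem 1). Given the total number of jobs, the queue-length vector is asymptotically uniform over all vectors with that total. The potential action is asymptotically independent of this vector and is distributed in proportion to the service rates.

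Consequently, with independent snapshots, no function of the queue lengths locates the slow server asymptotically better than a guess (Corollary 1). The potential actions carry all the remaining information. Under PI they must be logged, because they cannot be recovered from the queue lengths.

Our second result locates the time scale of erasure for $K\ge3$ (Theorem 2). Two snapshots suffice when their distance $L$ satisfies $1\ll L\ll\epsilon^{-1}\log(1/\epsilon)$. Erasure is complete when $L\gg\epsilon^{-1}\log(1/\epsilon)$. In the JSQ simulations of Kuang and Mendelson, spacing out the samples improves reliability. Under PI, the evidence lies in the dependence between queue-length samples, and enough spacing destroys it.

The mechanism is also different. PI does not equalize the queues. It moves them chaotically, so that random perturbations of relative size $\sqrt\epsilon$ become macroscopic after order $\log(1/\epsilon)$ changes of destination. Successive changes are order $1/\epsilon$ time units apart.

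### 1.2. Literature Review

**Learning in Queueing Systems.** Asanjarani et al. (2021) survey inference for queues. The closest work is Kuang and Mendelson (2024), from whom we take the sampling model, the reliability criterion and the potential action. Their negative result covers one class of tests with independent samples. Ours covers all tests based on queue lengths, under a different policy, and identifies the order of the sampling interval at which it sets in.

**Persistent-Idle and Switched Flows.** Atar et al. (2020, 2021) prove that PI is maximally stable in two discrete-time models and study its delay by simulation. We know of no earlier heavy-traffic limit for PI.

At critical load, the fluid model of PI is the switched arrival system of Chase et al. (1993). Its piecewise constant invariant density was found by them for three buffers and by Schürmann and Hoffmann (1995) in general. That density suggests the uniform split in Theorem 1 but does not imply it. The fluid model has other invariant measures, and it captures neither total variation on the lattice nor the idleness that determines the number of jobs.

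Our proofs compare time-reversed PI with a polling system. The branching structure of such systems is due to Resing (1993). Bessel and Gamma limits for polling appear in Coffman et al. (1998) and van der Mei (2007).

**Mixing by Chaos and Noise.** That an expanding map can accelerate a random walk goes back to Chung et al. (1987). Iyer et al. (2023) prove logarithmic mixing times for noisy piecewise affine Bernoulli maps whose cylinder sets are cubes. We need a logarithmic bound for a flow on a simplex, observed at a fixed time, so we must also control the switching times. For this we follow the scheme of Dolgopyat (1998), with a cancellation estimate that comes from a symmetry of our model. The contraction estimate in Lemma 3 is the one used for the randomized Kaczmarz method by Strohmer and Vershynin (2009).

## 2. The System Model

**System Primitives.** There are $K\ge2$ servers, indexed by $[K]=\{1,\dots,K\}$, each with its own queue. Service times at server $k$ are exponential with rate $\mu_k>0$. We choose the time unit so that $\sum_k\mu_k=1$, and regard $\mu$ as a probability distribution on $[K]$. Arrivals are Poisson with rate $\rho=1-\epsilon$. Let $Q(t)$ be the vector of queue lengths, including jobs in service, and let $S(t)=\sum_kQ_k(t)$.

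**Congestion Control Policy.**

**Definition 1 (Persistent-Idle).** If some server is idle, an arriving job goes to an idle server chosen uniformly at random. Otherwise it goes to the server that received the previous job.

When at most one server is idle, the destination of a hypothetical arrival is determined. We denote this potential action by $J(t)$, and set $J(t)=*$ when two or more servers are idle. Then $X=(Q,J)$ is an irreducible Markov chain. We write $\pi$ for its stationary distribution, which exists for small $\epsilon$ by Lemma 1, and put $\pi_s=\pi(S=s)$.

**Data Collection.** The stationary system is observed at times $0,L,\dots,(N-1)L$, where $L$ may depend on $\epsilon$. The case $L=\infty$ means $N$ independent samples from $\pi$.

**Definition 2 (Locating a Slowdown).** Fix $\alpha\in(0,1)$. Under hypothesis $C_k$, server $k$ has rate $\alpha/(K-1+\alpha)$ and every other server has rate $1/(K-1+\alpha)$. The *reliability* of a decision rule is $\min_k\mathbb P_{C_k}(\text{the rule outputs }k)$.

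**Definition 3 (Optimal Reliability).** Let $p_+^{Q}$, $p_+^{J}$ and $p_+^{Q,J}$ be the suprema of the reliability over all randomized rules that observe, respectively, the $N$ queue-length vectors, the $N$ potential actions, or both. Rules may depend on $\alpha$, $\rho$ and $L$. Let $p_N$ be the optimal reliability when one observes $N$ independent draws from $\mu$.

Guessing has reliability $1/K$. One draw from $\mu$ gives $p_1=1/(K-1+\alpha)$, and $p_N\to1$ as $N\to\infty$.

**Remark 1.** Adding the hypothesis that no server is slow can only reduce reliability. Our upper bounds therefore apply to that problem too.

## 3. Failure of All Congestion Statistics: Independent Samples Analysis

**Definition 4 (Uniform Split).** For $s\ge K$, let $\mathcal U_s$ be the law of $(Q,J)$ when $Q$ is uniform on the positive integer vectors with sum $s$, and $J\sim\mu$ is independent of $Q$. For $s<K$, set $\mathcal U_s=\mathcal U_K$.

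To see why this law arises, consider the fluid model. The queue vector moves in a simplex with velocity $e_J-\mu$, and $J$ becomes $k$ when queue $k$ empties. Suppose the position is uniform and $J\sim\mu$. A fraction $1-\mu_k$ of the mass approaches face $k$ at speed $\mu_k$, while a fraction $\mu_k$ leaves it at speed $1-\mu_k$. The two fluxes agree for every $\mu$.

The following theorem is the main result of this section. It is proved in Appendix A.4, together with its corollary.

**Theorem 1.** *Fix $K\ge2$ and any positive probability vector $\mu$. Let*
$$\beta=(K-1)\sum_k\mu_k^2,$$
*and let $\Theta$ be a Gamma random variable with shape $1+\beta$ and unit scale. Under PI, as $\epsilon\to0$:*

1. *$\big\|\pi-\sum_s\pi_s\,\mathcal U_s\big\|_{TV}\to0$.*
2. *The total variation distance between the stationary law of $S$ and the law of $\lfloor\Theta/\epsilon\rfloor$ tends to zero.*
3. *$\pi(Q_k=0)/\epsilon\to\mu_k/\sum_i\mu_i^2$ for every $k$.*

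The limiting law of $Q$ depends on the rates only through $\beta$, which does not change when the servers are permuted. This gives complete erasure.

**Corollary 1.** *Consider Definition 2 under PI, with $K\ge2$, $\alpha$ and $N$ fixed, and $L=\infty$. As $\rho\to1$,*
$$p_+^{Q}\to\frac1K,\qquad p_+^{J}\to p_N,\qquad p_+^{Q,J}\to p_N. \tag{1}$$

**Remark 2.** Some restriction on $N$ is necessary. By part 3 of Theorem 1 and Chebyshev's inequality, $N\gg1/\epsilon$ independent snapshots reveal the slow server as the one least often idle.

**Remark 3.** For a single server with the pooled capacity, $\epsilon S$ converges to an exponential variable with mean one. The limit under PI has mean $1+\beta\ge2-1/K$, with equality exactly when the servers are identical.

## 4. Finite Time Analysis of Erasure

We now take $L$ finite. Each queue-length snapshot is still asymptotically uninformative by itself, but a pair of snapshots need not be. Define
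$$L_*=\frac1{1-\rho}\log\frac1{1-\rho}.$$

**Theorem 2.** *Consider Definition 2 under PI, with $K\ge3$, $\alpha$ and $N\ge2$ fixed. Let $\rho\to1$.*

1. *If $L\to\infty$ and $L/L_*\to0$, then $p_+^Q\to1$. An explicit rule that uses two snapshots attains this limit.*
2. *If $L/L_*\to\infty$, then (1) holds.*

The proofs are in Appendices A.5 and A.6.

The rule in part 1 runs the fluid model backward from the second snapshot, under each hypothesis and along every short sequence of destinations. Below the threshold there are few enough sequences that, with high probability, only the true hypothesis reproduces the first snapshot.

For part 2, we show that two backward trajectories with the same initial total can be made to meet. Only the totals then link one snapshot to the next, and their joint law does not depend on which server is slow.

When the samples are close together, it is the potential actions that say little.

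**Proposition 1.** *In the setting of Theorem 2, if $(1-\rho)L\to0$, then $p_+^J\to1/(K-1+\alpha)$.*

The proof is at the end of Appendix A.5. The two sources of information thus exchange roles as the sampling interval grows.

| Sampling interval | Limit of $p_+^Q$ | Limit of $p_+^J$ |
|---|---|---|
| $1\ll L\ll1/(1-\rho)$ | $1$ | $1/(K-1+\alpha)$ |
| $L\gg L_*$ | $1/K$ | $p_N$ |

## 5. Concluding Remarks

An existing routing policy with one index of memory can, in heavy traffic, remove the identity of a slow server from any fixed number of well-separated queue-length snapshots. An operator who uses PI should therefore record the dispatcher's memory or sample in closely spaced pairs.

We have not determined the reliability when $L$ is a constant multiple of $L_*$, the threshold for two servers, or how quickly $N$ must grow to overcome erasure. Our proofs also rely on exponential service times.

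## Appendix A. Proofs

Throughout, $\epsilon$ is small and $\ell=\log(1/\epsilon)$. Positive constants $c,C$ may change from line to line and do not depend on $\epsilon$. "W.h.p." means with probability tending to one, and $Y=O_P(y)$ means that $Y/y$ is tight. Such statements are uniform over the initial states considered.

For $y,z\in\mathbb R^K$, put $\Sigma y=\sum_iy_i$, $\langle y,z\rangle=\sum_iy_iz_i/\mu_i$ and $\|y\|^2=\langle y,y\rangle$.

Let $\mathcal I$ be the set of states with at least one idle server, and $\mathcal C$ the set with at least two. The complement of $\mathcal C$ is
$$\mathcal X=\{(q,j):q_j\ge0,\ q_i\ge1\text{ for }i\ne j\}.$$
Write $\mathcal X_s=\mathcal X\cap\{S=s\}$.

### A.1. Preliminary Estimates

Let $I_s=\sum_k\mu_k\,\pi(S=s,Q_k=0)$ be the rate of unused service at level $s$.

**Lemma 1.** *For small $\epsilon$, the chain $X$ is positive recurrent, and the following hold for $r\ge1$.*

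- *(a) $\pi_s=\rho\pi_{s-1}+I_s$, where $\pi_{-1}=0$, and $\sum_sI_s=\epsilon$. In particular, $\pi_s\le\epsilon$ and $\epsilon\le\pi(\mathcal I)\le C\epsilon$.*
- *(b) $\pi(\mathcal I,S\ge r)\le Cr^{-3/4}$.*
- *(c) $\sum_{s\le r}I_s\le C\epsilon(\epsilon r)^c$.*
- *(d) $\pi(\mathcal C)\le C\epsilon^{1+c}$.*

**Proof.** *Stability and (b).* For $A\subseteq[K]$, run PI on the servers in $A$ alone, with the full arrival rate $\rho$. By *idle time* we mean time during which some server is idle. Let $u_A(T)$ be the supremum over initial states of the expected idle time in $[0,T]$, with $u_\emptyset=0$.

Suppose server $k\in A$ starts with at least $2T$ jobs. It stays busy on $[0,T]$ except with probability $e^{-cT}$. From the first moment another server is idle, and while $k$ remains busy, $k$ receives no jobs and the others evolve as the system $A\setminus\{k\}$. The expected idle time is thus at most $u_{A\setminus\{k\}}(T)+C$.

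If $A\ne[K]$, the system is overloaded. So there is $c_0\in(0,1)$ such that some server holds at least $2c_0t$ jobs at time $t$, except with probability $Ce^{-ct}$. Cover $[1,T]$ by $O(\log(2+T))$ intervals $[t,(1+c_0)t]$ and apply the previous bound on each. Induction gives $u_A(T)\le C\log^{|A|}(2+T)$.

It follows that the full system, started with $S\ge2KT$ and $T\ge1$, has expected idle time at most $CT^{1/4}$ in $[0,T]$. Its total has expected increment at most $-\epsilon T+CT^{1/4}$. Foster's criterion, with $T$ large, gives positive recurrence. For $r\ge4K$, take $T=r/(4K)$ and use stationarity:
$$T\,\pi(\mathcal I,S\ge r)\le CT^{1/4}+T\,\mathbb P(\mathrm{Poisson}(T)\ge r/2).$$
This proves (b).

*(a)* Equate the rates of crossing between levels $s-1$ and $s$, and then sum over $s$.

*(c)* Let $H(r)=\sum_{s\le r}I_s$, and let $r_0\le r\le1/\epsilon$ for a large constant $r_0$. By (a), $\pi_s=\sum_{t\le s}\rho^{s-t}I_t$. Hence $\pi(2r\le S\le3r)\ge crH(r)$.

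Start from a state with $2r\le S\le3r$. Until some server is idle, the servers other than $J$ receive no jobs, and $S$ is a random walk with drift $-\epsilon$. With probability at least $1/2$, the chain therefore reaches $\mathcal I\cap\{r<S\le4r\}$ by time $6r/\mu_{\min}$. It then stays in the same state for one time unit with probability at least $e^{-2}$. By stationarity,
$$Cr\,\pi(\mathcal I,\ r<S\le4r)\ge crH(r).$$
Thus $H(4r)\ge(1+c)H(r)$. Iterating up to $1/\epsilon$ and using $H\le\epsilon$ proves (c).

*(d)* Write $Q_A=\sum_{k\in A}Q_k$. We show by downward induction on $|A|\ge2$ that there are positive constants with
$$g(r):=\pi(Q_A\le r)\le Cr^{C_1}\epsilon^{1+c_1}\qquad\text{for all integers }r\ge1. \tag{2}$$
The case $|A|=2$ gives (d). For $A=[K]$, (2) follows from (c) and $\pi_s\le H(s)$.

Let $A\ne[K]$. Let $b(r)$ be the probability that $Q_A\le r$ and a hypothetical arrival is sent outside $A$. Level crossing for $Q_A$ gives $g(r)-b(r)\le\vartheta g(r+1)$, where $\vartheta=\sum_{k\in A}\mu_k/\rho\le1-c$. Thus
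$$g(r)\le\sum_{t\ge0}\vartheta^tb(r+t). \tag{3}$$

Fix an integer $R\ge1$. On the event defining $b(r)$, either $Q_{A\cup\{j\}}\le r+R$ for some $j\notin A$, or
$$\text{no server is idle},\quad J\notin A,\quad Q_J>R,\quad Q_A\le r. \tag{4}$$
Periods with no idle server begin at rate at most $C\epsilon$, and they begin with $Q_J=1$. During such a period with $J\notin A$, the arrivals and the departures from two fixed servers $k,l\in A$ follow independent Poisson processes. We use three bounds:

- The expected time with $1\le Q_k\le r$ is at most $r/\mu_k$.
- At any time $t\le R/2$ after the period begins, $R$ arrivals have occurred with probability at most $e^{-cR}$.
- At any time $t>R/2$, the event $1\le Q_l\le r$ has probability at most $Cr/\sqrt R$.

By independence, the period spends expected time at most $Cr^2/\sqrt R$ in (4). The induction hypothesis now gives
$$b(r)\le C(r+R)^{C_1}\epsilon^{1+c_1}+C\epsilon r^2R^{-1/2}.$$
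Choose $R=\lceil\epsilon^{-c_1/(2C_1)}\rceil$ and apply (3). This proves (2) for $A$, with new constants. ∎

### A.2. Time Reversal

Let $G$ be the generator of $X$, and put $\nu(q,j)=\mu_j$. The *polling process* is the chain on $\mathcal X$ with jump rates $\tilde G(x,y)=\nu(y)G(y,x)/\nu(x)$. Listing the transitions of PI into $(q,j)$ gives these rates explicitly.

- If $q_j\ge1$, it jumps to $(q-e_j,j)$ at rate $\rho$, and to $(q+e_i,j)$ at rate $\mu_i$ for every $i$.
- If $q_j=0$, it jumps to $(q+e_i,j)$ at rate $\mu_i$ for $i\ne j$, and to $(q+e_j,k)$ at rate $\mu_k$ for every $k$.

Let $\tilde{\mathbb P}$ denote its law, and $\mathbb P^*$ the law of the time reversal of stationary PI. Put $h=\pi/\nu$ on $\mathcal X$ and $h=\pi$ on $\mathcal C$. Define
$$w=\frac1{1+S}+\mathbf 1_{\mathcal I},\qquad \omega(x)=\frac{w(x)\pi(x)}{\pi(w)},\qquad \sigma=\inf\Big\{t:\int_0^tw(X_u)\,du\ge\ell^3\Big\},$$
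where $\pi(w)=\sum_xw(x)\pi(x)$. Finally, let $Z_t=h(X_t)/h(X_0)$.

**Lemma 2.**

- *(a) $\epsilon\le\pi(w)\le C\epsilon$, and $\omega(\epsilon^{-1/2}\le S\le\epsilon^{-2})\to1$.*
- *(b) $Z$ is a supermartingale under $\tilde{\mathbb P}$, and $\sum_{x\in\mathcal X}\omega(x)\,\tilde{\mathbb E}_x|Z_\sigma-1|\to0$.*
- *(c) For paths stopped at $\sigma$, $\sum_{x\in\mathcal X}\omega(x)\|\mathbb P^*_x-\tilde{\mathbb P}_x\|_{TV}\to0$.*

**Proof.** Lemma 1 gives
$$\sum_{S\le r}w\pi\le C\epsilon(\epsilon r)^c,\qquad \sum_{S\ge r}w\pi\le\frac1r+C\min(\epsilon,r^{-3/4}).$$
Together with $\pi(w)\ge\pi(\mathcal I)\ge\epsilon$, these prove (a).

At most $Cr^K$ states have $S\le r$, so
$$\omega(h\le e^{-t})\le C\epsilon^{-1}(r^{-3/4}+r^Ke^{-t}).$$
Take $r=e^{t/(2K)}$. Since also $h\le C$, we obtain $\|\log h\|_{L^2(\omega)}\le C\ell$.

Between states of $\mathcal X$, the reversed chain has rates $\tilde G(x,y)h(y)/h(x)$. Its total jump rate is that of PI. This equals the total jump rate of the polling process off $\mathcal I$, and is smaller by $\epsilon$ on $\mathcal I\cap\mathcal X$. Hence $\tilde Gh\le0$, and $Z$ is a supermartingale. Comparing the densities of paths stopped at $\sigma$ gives
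$$Z_\sigma\,d\tilde{\mathbb P}_x=\chi\,d\mathbb P_x^*,\qquad \chi=\mathbf 1\{X\text{ avoids }\mathcal C\text{ on }[0,\sigma]\}\exp\Big(-\epsilon\int_0^\sigma\mathbf 1_{\mathcal I}(X_u)\,du\Big). \tag{5}$$

Run on the clock $\int w$, the reversed chain has stationary law $\omega$ and enters $\mathcal C$ at rate at most $2\pi(\mathcal C)/\pi(w)$. By Lemma 1(d),
$$\kappa:=\mathbb E^*_\omega(1-\chi)\le\omega(\mathcal C)+\frac{2\ell^3\pi(\mathcal C)}{\pi(w)}+\epsilon\ell^3\le C\ell^3\epsilon^c.$$
Stationarity also gives $\mathbb E^*_\omega\log Z_\sigma=0$. Writing $\tilde{\mathbb E}_\omega=\sum_{x\in\mathcal X}\omega(x)\tilde{\mathbb E}_x$, we obtain from (5) and Cauchy–Schwarz
$$\tilde{\mathbb E}_\omega[Z_\sigma\log Z_\sigma]=-\mathbb E_\omega^*[(1-\chi)\log Z_\sigma]\le C\ell\sqrt\kappa.$$
Now $(\sqrt z-1)^2\le z\log z-z+1$ and $\tilde{\mathbb E}_\omega Z_\sigma=1-\kappa$. Hence $\tilde{\mathbb E}_\omega(\sqrt{Z_\sigma}-1)^2\to0$, and (b) follows by Cauchy–Schwarz.

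Finally, (5) gives $\|\mathbb P_x^*-\tilde{\mathbb P}_x\|_{TV}\le\tilde{\mathbb E}_x(1-Z_\sigma)^+$, which proves (c). ∎

### A.3. The Polling Process

The polling process consists of *visits*. A visit to $j$ serves queue $j$ at rate $\rho$ until it empties, while every queue $i$ receives arrivals at rate $\mu_i$. An exponential pause of mean one follows, during which only the other queues receive arrivals. The visit ends with one job being added to queue $j$.

Let $j_1j_2\cdots$ be the *itinerary* of visited queues. Its letters after the first are independent with law $\mu$. Let $T_n$ be the end of the $n$th visit, and $Y_n$ the queue vector at that time.

In the fluid model, a visit to $j$ from $y$ lasts $t_j(y)$ and ends at $M_jy$, where
$$v_j=e_j-\mu,\qquad t_j(y)=\frac{y_j}{1-\mu_j},\qquad M_jy=y-t_j(y)v_j.$$
For a word $a=j_1\cdots j_n$, define the linear maps
$$M_a=M_{j_n}\cdots M_{j_1},\qquad t_a(y)=\sum_{k\le n}t_{j_k}(M_{j_1\cdots j_{k-1}}y).$$
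Let $\bar a$ be the reversed word. A *random word* has independent letters with law $\mu$.

Let $\Delta$ be the probability simplex and $F_j=\{y\in\Delta:y_j=0\}$. Each $M_j$ maps $\Delta$ into $F_j$, so the matrices $M_a$ are uniformly bounded.

**Lemma 3.** *Let $\theta=\sqrt{1-\mu_{\min}}$.*

- *(a) If $\Sigma d=0$ and $a$ is a random word of length $n$, then $\mathbb E\|M_ad\|\le\theta^n\|d\|$.*
- *(b) For every word $a$ and $y\in\Delta$, $\ t_a(y)=1+t_{\bar a}(\mu)-\langle y,M_{\bar a}\mu\rangle$. In particular, the functions $t_a$ are uniformly Lipschitz on $\Delta$.*
- *(c) The law $\mathsf u=\sum_k\mu_k\mathrm{Unif}(F_k)$ is stationary for $y\mapsto M_jy$ with $j\sim\mu$.*

Part (c) is the backward form of the invariant density of Schürmann and Hoffmann (1995).

**Proof.** (a) Direct computation gives $\|M_jd\|^2=\|d\|^2-d_j^2/(\mu_j(1-\mu_j))$. Its average over $j\sim\mu$ is at most $\theta^2\|d\|^2$. Iterate this bound.

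(b) For $y,z\in\Delta$, the quantity
$$t_j(y)-\langle M_jy,z\rangle=\frac{y_jz_j}{\mu_j(1-\mu_j)}-\langle y,z\rangle$$
is symmetric in $y$ and $z$. Apply this symmetry with $j=j_k$ to the pair $M_{j_{k-1}}\cdots M_{j_1}y$ and $M_{j_{k+1}}\cdots M_{j_n}z$, and sum over $k$. The inner products telescope, leaving
$$t_a(y)-\langle M_ay,z\rangle=t_{\bar a}(z)-\langle y,M_{\bar a}z\rangle.$$
Take $z=\mu$.

(c) The map $M_j$ fixes $e_i$ for $i\ne j$. It sends $e_j$ to the point of $F_j$ with coordinates $\mu_i/(1-\mu_j)$. The images of the faces $F_k$, $k\ne j$, therefore subdivide $F_j$, with relative volumes $\mu_k/(1-\mu_j)$. Thus $M_j$ maps $\mathsf u$ to $\mathrm{Unif}(F_j)$. ∎

Construct the polling process from its itinerary, its pauses, and independent Poisson processes $\mathcal N_0,\mathcal N_1,\dots,\mathcal N_K$ of rates $\rho,\mu_1,\dots,\mu_K$. Events of $\mathcal N_0$ and $\mathcal N_J$ are ignored during pauses. Started from queue vector $q$, it satisfies
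$$Q(t)=q-\int_0^tv_{J(u)}\,du+W(t)+V(t), \tag{6}$$
where
$$W(t)=\sum_{i=1}^Ke_i(\mathcal N_i(t)-\mu_it)-\int_0^te_{J(u-)}\,(d\mathcal N_0(u)-\rho\,du).$$
Given the itinerary, $W$ is a martingale with bounded jumps and jump rates. The remainder $V$ consists of the drift $\epsilon e_J$, the corrections for ignored events and the jobs added after pauses. Its variation on $[0,t\wedge T_n]$ has mean at most $C(\epsilon t+n)$. By Doob's inequality,
$$\sup_{u\le t\wedge T_n}\|W(u)+V(u)\|=O_P(\sqrt t+\epsilon t+n). \tag{7}$$

**Lemma 4.** *Let $\xi_k$ be the increment of $W+V$ over the $k$th visit. Write $M_{k,n}$ and $t_{k,n}$ for the maps of the word $j_k\cdots j_n$. Then*
$$Y_n=M_{1,n}q+\sum_{k\le n}M_{k,n}\xi_k+O(n),\qquad T_n=t_{1,n}(q)+\sum_{k\le n}t_{k,n}(\xi_k)+O(n^2). \tag{8}$$
*Suppose $s=\Sigma q\in[\frac12\epsilon^{-1/2},2\epsilon^{-2}]$ and $n\le\ell^3$. Given any itinerary, $T_n\le Cns$ w.h.p., and*
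$$\sup_{t\le T_n}|S(t)-s|=O_P(\sqrt{ns}+\epsilon ns).$$

**Proof.** Let $\tau_k=T_k-T_{k-1}$. By (6), $Y_k=Y_{k-1}-\tau_kv_{j_k}+\xi_k$, and coordinate $j_k$ of $Y_k$ equals one. Hence
$$\tau_k=t_{j_k}(Y_{k-1}+\xi_k)+O(1),\qquad Y_k=M_{j_k}(Y_{k-1}+\xi_k)+O(1).$$
Iteration gives (8).

As long as $\|W+V\|\le s$, (6) shows that $S\le Cs$ and that no visit can last longer than $C_2s$, for some constant $C_2$. The remaining claims follow from (7) with $t=(C_2+1)ns$. ∎

Let $m_0$ be the smallest even integer with $\theta^{m_0/2}\le\epsilon^2$. Thus $m_0$ is of order $\ell$.

**Lemma 5.** *Let $s\in[\epsilon^{-1/2},\epsilon^{-2}]$. Let $y,y'$ be positive integer vectors with sums in $[s/2,2s]$, and put $d=y-y'$. Polling processes started from $y$ and $y'$, with a common random word as itinerary, can be coupled so that the following hold.*

- *(a) If $|\Sigma d|\le\Lambda\sqrt s$, then $\mathbb P(Y_{m_0}=Y'_{m_0})\ge c_\Lambda>0$ for small $\epsilon$.*
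- *(b) If $\Sigma d=o(\sqrt s)$ and $\|d\|=o(s)$, then $Y_{m_0}=Y'_{m_0}$ w.h.p., and $T_{m_0}-T'_{m_0}=O_P(\|d\|+m_0|\Sigma d|+m_0^2)$.*

**Proof.** The length of a visit to $j$ is the sum of a pause and of one busy period for each job initially in queue $j$. These busy periods are independent, with mean $1/(\rho-\mu_j)$ and bounded variance. Given the length $\tau$, the other queues receive independent $\mathrm{Poisson}(\mu_i\tau)$ numbers of jobs.

In each visit, give the two processes the same busy periods and the same pause. Give them the same arrival streams at the other queues, timed from the start of the visit. Then $d_k=Y_k-Y_k'$ satisfies
$$d_k=M_{j_k}d_{k-1}+\eta_k+O(\epsilon\|d_{k-1}\|).$$
Given the itinerary, the $\eta_k$ are martingale differences with conditional second moments at most $C\|d_{k-1}\|$.

Let $B=\sum_{k<m_0}\mathbb E\|d_k\|$. Apply Lemma 3(a) to $d-(\Sigma d)\mu$ and use the boundedness of the matrices $M_a$. For $k\le m_0$, this gives
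$$\mathbb E\|d_k\|\le C\big(\theta^k\|d\|+|\Sigma d|+\sqrt B+\epsilon B\big).$$
Summing over $k$ and using $\epsilon m_0\to0$, we find
$$B\le C(\|d\|+m_0|\Sigma d|+m_0^2).$$
Substitute this back and use $\|d\|\le C\epsilon^{-2}$. For $m_0/2\le k\le m_0$,
$$\mathbb E\|d_k\|\le CD,\qquad D:=|\Sigma d|+\sqrt{\|d\|}+m_0.$$

Let $k^*$ be the first $k>m_0/2$ such that $j_k$ is a longest queue of $Y_{k-1}$. Then $k^*-m_0/2=O_P(1)$, so $\|d_{k^*-1}\|=O_P(D)$. The two lengths of visit $k^*$ satisfy $\tau-\tau'=O_P(D)$. By Lemma 4, $\tau\ge cs$ w.h.p.

In this visit, keep the lengths but couple the resulting queue vectors maximally. Outside coordinate $j_{k^*}$, these are vectors of independent shifted Poisson variables. Their variances are at least $cs$, and their shifts and means differ by $O_P(D)$. By the local limit theorem for Poisson variables, the coupling succeeds with probability bounded below if $D=O(\sqrt s)$, and w.h.p. if $D=o(\sqrt s)$.

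After a success, let all later visits coincide. The differences between the visit lengths up to $k^*\wedge m_0$ have total expected absolute value at most $CB$. This gives the bound in (b). ∎

### A.4. Proofs of Theorem 1 and Corollary 1

*Proof outline.* By Lemma 2, $h$ hardly changes along the polling process. By Lemma 5, processes started at the same level have overlapping futures. Thus $h$ is nearly constant on each level, including its idle states. This determines the unused service and hence the law of $S$.

**Proof of Theorem 1.** Let $\tau=T_{m_0+1}$ and $\delta(x)=\tilde{\mathbb E}_x|Z_\tau-1|$. Take $x,x'\in\mathcal X_s$ with $s\in[\epsilon^{-1/2},\epsilon^{-2}]$.

By Lemma 4, both totals are $s+O_P(\sqrt s)$ after the first visit. By Lemma 5(a), the laws of $X_\tau$ from $x$ and $x'$ then share a component of mass at least $c$. Integrating the triangle inequality against this component gives
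$$c\,|h(x)-h(x')|\le h(x)\delta(x)+h(x')\delta(x'). \tag{9}$$

Lemma 4 also gives $\int_0^\tau w(X_u)\,du=O_P(m_0)$, so $\tau\le\sigma$ w.h.p. Since $Z$ is a nonnegative supermartingale, $(1-Z)^+$ is a bounded submartingale. Therefore
$$\delta(x)\le2\tilde{\mathbb E}_x(1-Z_\tau)^+\le2\tilde{\mathbb E}_x(1-Z_\sigma)^++2\tilde{\mathbb P}_x(\tau>\sigma).$$
By Lemma 2(b), the sum of $\omega(x)\delta(x)$ over these levels tends to zero.

Let $\bar h_s$ be the average of $h$ over $\mathcal X_s$ with weights $w\nu$. Average (9) over $x'$ and sum over $x$ with these weights. The levels outside $[\epsilon^{-1/2},\epsilon^{-2}]$ contribute $o(\epsilon)$ by Lemma 2(a). We obtain
$$\sum_s\sum_{x\in\mathcal X_s}w(x)\,\big|\pi(x)-\nu(x)\bar h_s\big|=o(\epsilon). \tag{10}$$

For $s\ge1$, the set $\mathcal X_s$ contains $\binom{s-1}{K-2}$ states with $Q_k=0$, each of $\nu$-weight $\mu_k$. Thus $\nu(\mathcal X_s)=\binom{s-1}{K-1}+\binom{s-1}{K-2}=\binom s{K-1}$, and
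$$\sum_k\mu_k\,\nu(\mathcal X_s\cap\{Q_k=0\})=\frac\beta s\,\nu(\mathcal X_s).$$
Together with (10) and Lemma 1(d), this yields
$$\sum_{s\ge1}\Big|I_s-\frac\beta s\pi_s\Big|=o(\epsilon). \tag{11}$$
The same facts give $\pi(Q_k=0)=\mu_kc_\epsilon+o(\epsilon)$, with $c_\epsilon$ independent of $k$. Since $\sum_k\mu_k\pi(Q_k=0)=\epsilon$, part 3 follows.

By (11), $\sum_{s>\Lambda/\epsilon}I_s/\epsilon\le\beta/\Lambda+o(1)$. By Lemma 1(a), the law of $S$ is the convolution of $(I_s/\epsilon)_s$ with a geometric law of mean $\rho/\epsilon$. Hence $\epsilon S$ is tight. Part 1 now follows from (10), because $\pi(\mathcal I)\to0$ and $w\ge\epsilon/(2\Lambda)$ on $\{S\le\Lambda/\epsilon\}$ for $\Lambda\ge1$.

For part 2, consider the probability densities $f_\epsilon(y)=\pi_{\lfloor y/\epsilon\rfloor}/\epsilon$ on $[0,\infty)$. They are bounded by one. Since $\pi_s-\pi_{s-1}=I_s-\epsilon\pi_{s-1}$, their variation is at most two. By Helly's theorem and tightness, every subsequence has a further subsequence that converges pointwise and in $L^1$ to a probability density $f$. Summing the last identity and using (11) gives
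$$f(b)-f(a)=\int_a^b\Big(\frac\beta y-1\Big)f(y)\,dy,\qquad0<a<b.$$
Thus $f(y)$ is proportional to $y^\beta e^{-y}$, which proves part 2. ∎

**Proof of Corollary 1.** Define the *idealized data* as follows. Draw the totals $S_1,\dots,S_N$ from their true joint law. Then draw the $N$ states independently from $\mathcal U_{S_1},\dots,\mathcal U_{S_N}$. By Theorem 1, the true and idealized data differ by $o(1)$ in total variation.

PI treats the servers symmetrically, so the totals have the same joint law under every $C_k$. The idealized queue lengths therefore have the same law under every hypothesis. The idealized actions are independent draws from $\mu$, independent of the queue lengths. This gives (1). ∎

### A.5. Proofs of Theorem 2, Part 1, and Proposition 1

We first transfer Lemma 2(c) to a deterministic time horizon. On $\{S\le\Lambda/\epsilon\}$, with $\Lambda\ge1$, we have $\pi\le C\Lambda\omega$. Markov's inequality gives
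$$\mathbb P^*_\pi(\sigma\le\ell^2/\epsilon)\le\frac{\pi(w)}{\epsilon\ell}\to0.$$
Since $\epsilon S$ is tight,
$$\sum_{x\in\mathcal X}\pi(x)\|\mathbb P_x^*-\tilde{\mathbb P}_x\|_{TV}\to0\quad\text{for paths on }[0,\ell^2/\epsilon]. \tag{12}$$
By Theorem 1, it suffices below to consider totals in the range
$$1/(\Lambda\epsilon)\le s\le\Lambda/\epsilon, \tag{13}$$
and to let $\Lambda\to\infty$ after $\epsilon\to0$. Constants may now depend on $\Lambda$.

**Proof of Theorem 2, part 1.** Let $m=\lfloor\log L/(10\log K)\rfloor$. The assumptions on $L$ imply $m\to\infty$ and $\epsilon L=o(m)$. For a word $a$ of length less than $m$ and an index $j$, define
$$\Psi^k_{a,j}(q)=M_aq+(t_a(q)-L)v_j,$$
with all maps computed from the rates of hypothesis $C_k$. Call $C_k$ *consistent* if, for some such $a$ and $j$,
$$\|Q(0)-\Psi^k_{a,j}(Q(L))\|_\infty\le L^{2/3}.$$
The rule outputs the smallest consistent index, or an arbitrary index if there is none.

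*The true hypothesis is consistent w.h.p.* By (12), we may generate $Q(0)$ by running the polling process for time $L$ from $X(L)$. Put $q=Q(L)$ and $s=\Sigma q$.

The summands of $t_{1,m}(q)$ lie in $[0,Cs]$. After the first, each has conditional mean at least $\mu_{\min}s$. The martingale law of large numbers, together with (7) and (8), gives $T_m\ge cms>L$ w.h.p.

Let $n\le m$ satisfy $T_{n-1}\le L<T_n$. By (7), $\|W+V\|=O_P(\sqrt L)$ uniformly on $[0,L]$. Equations (6) and (8) show that the polling queue vector at time $L$ is
$$M_{1,n-1}q+\big(t_{1,n-1}(q)-L\big)v_{j_n}+O_P(m^2\sqrt L).$$
Since $m^2\sqrt L=o(L^{2/3})$, the claim follows.

*Two hypotheses are not both consistent, w.h.p.* Suppose $C_k$ and $C_{k'}$ are both consistent, with distinct rate vectors $\mu$ and $\mu'$. Then, for one of at most $4K^{2m}\le4L^{1/5}$ choices of $(a,j,a',j')$,
$$\|\Psi^k_{a,j}(q)-\Psi^{k'}_{a',j'}(q)\|_\infty\le2L^{2/3}.$$
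This difference is a linear function of $q$ minus $L[(e_j-e_{j'})-(\mu-\mu')]$. The bracket takes finitely many values, none of which is zero. Hence $q$ lies in a deterministic slab $\{|b\cdot q-1|\le\eta\}$ associated with that choice, where $\eta=CL^{-1/3}$.

If the slab contains a nonnegative vector satisfying (13), then $|b_i|\ge\epsilon/(2\Lambda)$ for some $i$. Each line in direction $e_i$ then meets the slab in at most $C\eta/\epsilon+1$ lattice points. Under $\sum_s\pi_s\mathcal U_s$, each vector satisfying (13) has probability at most $C\epsilon^K$. Within (13), the union of the slabs therefore has probability at most
$$CL^{1/5}(L^{-1/3}+\epsilon)\to0.$$
By Theorem 1, its probability under $\pi$ also tends to zero. ∎

**Proof of Proposition 1.** The chain enters $\mathcal I$ at rate at most $2\pi(\mathcal I)\le C\epsilon$. If $\epsilon L\to0$, then w.h.p. no server is idle during $[0,(N-1)L]$, and all $N$ potential actions coincide. By Theorem 1, their common value has limiting law $\mu$. Hence $p_+^J\to p_1$. ∎

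### A.6. Proof of Theorem 2, Part 2

*Proof outline.* Lemma 5 brings two polling processes to the same state, but at different times. We first choose their itineraries so that the fluid durations agree. We then use common noise to keep the true durations close. The remaining gap is absorbed by the randomness of the jump times. The first step needs the following estimate, which is the only place where $K\ge3$ is used.

**Lemma 6.** *Let $K\ge3$ and $\delta>0$. There is $c_\delta>0$ such that, for every $y\in\Delta$, every fixed word $a'$ and a random word $a$ of length $m$,*
$$\big|\mathbb E\,e^{ib\,t_{aa'}(y)}\big|\le(2+|b|)e^{-c_\delta m}\qquad\text{for all }|b|\ge\delta.$$

**Proof.** Let $z,z'$ be independent with law $\mathsf u$, and define
$$\gamma(b)^2=\mathbb E\Big|\int e^{ib\langle y,z-z'\rangle}\,\mathsf u(dy)\Big|.$$
Given $k$, choose distinct indices $l,l'\ne k$. Integrating along the direction $e_l-e_{l'}$ bounds the contribution of $F_k$ to the integral by $C/|b\langle e_l-e_{l'},z-z'\rangle|$. The function $\langle e_l-e_{l'},\cdot\rangle$ is nonconstant on every face, so it has a bounded density under $\mathsf u$.

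It follows that $\gamma(b)^2\le C|b|^{-1/2}$, and that $\gamma(b)<1$ for $b\ne0$. Put $B=2+|b|$. Since $\gamma$ is continuous, there is $\kappa_\delta\in(0,1)$ such that
$$\gamma(b)\le r^2\quad\text{for }|b|\ge\delta,\qquad\text{where }r=B^{-\kappa_\delta}.$$

For Lipschitz $g:\Delta\to\mathbb C$, let $\mathcal Lg(y)=\sum_j\mu_je^{ibt_j(y)}g(M_jy)$. Then $\mathcal L^ng(y)=\mathbb E[e^{ibt_a(y)}g(M_ay)]$ for a random word $a$ of length $n$. The operator does not increase the supremum norm. Lemma 3(a,b) gives
$$\operatorname{Lip}(\mathcal L^ng)\le\theta^n\operatorname{Lip}(g)+C|b|\,\|g\|_\infty. \tag{14}$$

In the formula for $\mathcal L^ng$, replace $g(M_ay)$ by $g(M_a\mu)$ and use Lemma 3(b). Next replace $M_{\bar a}\mu$ by $z=M_{\bar a}z_0$, where $z_0\sim\mathsf u$ is independent of $a$. By Lemma 3(c), $z\sim\mathsf u$. We obtain
$$\mathcal L^ng(y)=\mathbb E\big[c_ae^{-ib\langle y,z\rangle}\big]+O\big(\theta^n(\operatorname{Lip}(g)+|b|\,\|g\|_\infty)\big),$$
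where $c_a$ does not depend on $y$ and $|c_a|\le\|g\|_\infty$. Expanding the square shows that the first term has $L^2(\mathsf u)$ norm at most $\gamma(b)\|g\|_\infty$.

For every Lipschitz $f$, Lemma 3(a,c) also gives
$$\|\mathcal L^nf\|_\infty\le\|f\|_{L^1(\mathsf u)}+C\theta^n\operatorname{Lip}(f).$$
Taking $f=\mathcal L^ng$ and using (14),
$$\|\mathcal L^{2n}g\|_\infty\le r^2\|g\|_\infty+C\theta^n\big(\operatorname{Lip}(g)+|b|\,\|g\|_\infty\big). \tag{15}$$

Fix a large constant $C_3$, and then take $n=\lceil C_\delta\log B\rceil$ with $C_\delta$ large. Note that $Br\ge1$ and $r\le2^{-\kappa_\delta}$. By (14) and (15), the bounds
$$\|g\|_\infty\le H,\qquad\operatorname{Lip}(g)\le C_3B^2H$$
imply the same bounds for $\mathcal L^{2n}g$, with $rH$ in place of $H$. They hold with $H=1$ for $g=e^{ibt_{a'}}$. Hence
$$\|\mathcal L^mg\|_\infty\le r^{\lfloor m/(2n)\rfloor}\le Be^{-c_\delta m}.\qquad∎$$

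**Lemma 7.** *Let $K\ge3$, and suppose $L_0/L_*\to\infty$ and $L_0\le\ell^2/\epsilon$. The laws at time $L_0$ of polling processes started from $x,x'\in\mathcal X_s$ differ by $o(1)$ in total variation, uniformly over such $x,x'$ and over $s$ satisfying (13).*

**Proof.** Write $x=(q,j)$ and $x'=(q',j')$. Choose an integer $m$ with $\ell\ll m\ll\epsilon L_0$, and put $n=3m+1$.

*Step 1: coupling the itineraries.* Let $a_1,a_2,a_3$ be independent random words of length $m$. Set
$$y_1=M_{ja_1}q/s,\qquad y_1'=M_{j'a_1}q'/s,\qquad D=\big(t_{ja_1}(q)-t_{j'a_1}(q')\big)/s.$$
By Lemma 3, $|D|\le C$ and $\mathbb E\|y_1-y_1'\|\le C\theta^m$.

Condition on $a_1$ and $a_3$. Let $f$ be the density of $t_{a_2a_3}(y_1)+\zeta$, where $\zeta$ is an independent centered Gaussian with variance $s^{-4}$. We claim that, uniformly in the conditioning,
$$\|f-f(\cdot-D)\|_1\to0. \tag{16}$$

Take a Schwartz function $\phi$ whose Fourier transform equals one on $[-1,1]$, and let $\phi_\delta(t)=\delta\phi(\delta t)$. For fixed $\delta$, Fourier inversion and Lemma 6 give
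$$\|f-f*\phi_\delta\|_\infty\le Cs^4e^{-c_\delta m}.$$
Both functions have $L^1$ norm $o(1)$ outside $[-m,Cm]$. Since $m\gg\log s$, it follows that $\|f-f*\phi_\delta\|_1\to0$. Translating $f*\phi_\delta$ by $D$ changes it in $L^1$ by at most $|D|\,\|\phi_\delta'\|_1\le C\delta$. Letting $\delta\to0$ proves (16).

By (16), we can couple $(a_2,\zeta)$ with a copy $(a_2',\zeta')$ so that, w.h.p.,
$$D+t_{a_2a_3}(y_1)+\zeta=t_{a_2'a_3}(y_1)+\zeta'.$$
The words $a=ja_1a_2a_3$ and $a'=j'a_1a_2'a_3$ have the correct laws for the two itineraries. By Lemma 3(a), the set $M_{a_3}\Delta$ has expected diameter at most $C\theta^m$. Using also Lemma 3(b), we conclude that w.h.p.
$$|t_a(q)-t_{a'}(q')|\le1,\qquad\|M_aq-M_{a'}q'\|\le1. \tag{17}$$

*Step 2: coupling the noise.* Condition on itineraries satisfying (17), and drive both processes with the same $\mathcal N_0,\dots,\mathcal N_K$. The martingale $\bar W=\Sigma W$ is then common to both. Put $\bar t=t_a(q)$.

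By (7) and (8), w.h.p. $|T_k-t_{1,k}(q)|\le s^{2/3}$ for all $k\le n$. For $u$ in the $k$th visit, Lemma 3(b) therefore gives, for every $i$,
$$t_{k,n}(e_i)=t_{k,n}(M_{1,k-1}q/s)+O(1)=\frac{\bar t-u}s+O(1).$$

The variation of $V$ up to $T_n$ is $O_P(n)$. A stochastic integral against $W$ over time $Cns$ is $O_P(\sqrt{ns})$ if its predictable integrand is w.h.p. bounded by a constant. Substituting into (6) and (8), we obtain
$$T_n=\bar t+\int_0^{\bar t}\frac{\bar t-u}s\,d\bar W(u)+O_P(\sqrt{ns}),$$
$$Y_n=M_aq+O_P(\sqrt{ns}),\qquad\Sigma Y_n=s+\bar W(\bar t)+O_P(s^{1/3}).$$
In the first and third formulas we replaced the endpoint $T_n$ by $\bar t$. This costs $O_P(s^{1/3})$, by Doob's inequality on the times within $s^{2/3}$ of $\bar t$.

The same formulas hold for the second process. Subtracting and using (17),
$$T_n-T_n'=O_P(\sqrt{ns}),\qquad\|Y_n-Y_n'\|=O_P(\sqrt{ns}),\qquad\Sigma(Y_n-Y_n')=O_P(s^{1/3}).$$

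*Step 3: meeting at a common time.* Continue with fresh randomness, using the coupling of Lemma 5(b). W.h.p. the two processes end visit $n+m_0$ in the same state, at times $T,T'\le Cns\le L_0/2$. Moreover, $T-T'=O_P(\sqrt{ns})$.

The polling process has total jump rate at most two. It can thus be written as a discrete-time chain run at the events of a Poisson process of rate two. From a common state, its laws after times $L_0-T$ and $L_0-T'$ differ by at most the distance between the corresponding Poisson laws. That distance is at most $C|T-T'|/\sqrt{L_0}$, which tends to zero in probability because $ns=o(L_0)$. The strong Markov property completes the proof. ∎

**Proof of Theorem 2, part 2.** Let $L_0=\min(L/2,\ell^2/\epsilon)$. Let $P^t$ be the transition kernel of PI, and let $\mathcal R(x,\cdot)=\mathcal U_{S(x)}$. Write $\mathcal K\approx\mathcal K'$ if
$$\sum_x\pi(x)\|\mathcal K(x,\cdot)-\mathcal K'(x,\cdot)\|_{TV}\to0.$$
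This relation is preserved by multiplication on the right by any Markov kernel, and on the left by any $P^t$.

By (12) and Lemma 7, the law of $X(0)$ given $X(L_0)$ depends only on $S(L_0)$, up to an average error $o(1)$. By Theorem 1, the law of $X(L_0)$ given $S(L_0)$ is $\mathcal U_{S(L_0)}$, up to the same error. Resampling $X(L_0)$ with $\mathcal R$ therefore changes the joint law by $o(1)$. That is,
$$P^{L_0}\approx P^{L_0}\mathcal R.$$

Next write $S(t)=S(0)+\Xi(t)+U(t)$. Here $\Xi$ counts arrivals minus potential service completions and is independent of $X(0)$. The process $U$ counts potential completions at idle servers, so $\mathbb EU(t)=\epsilon t$.

Let $t_1=L_0-\epsilon^{-1/2}$. W.h.p. $U(L_0)=U(t_1)$. The increment $\Xi(L_0)-\Xi(t_1)$ is independent of the history up to $t_1$. Shifting it by $U(t_1)$ changes its law by at most $C\epsilon^{1/4}U(t_1)$ in total variation. This bound has mean at most $C\epsilon^{1/4}\ell^2\to0$. Therefore
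$$P^{L_0}\approx P^{L_0}\mathcal R\approx\mathcal W,\qquad\text{where }\mathcal W(x,\cdot)=\mathbb E\,\mathcal U_{S(x)+\Xi(L_0)}.$$
It follows that
$$P^L\approx P^{L-L_0}\mathcal W\approx\mathcal WP^{L-2L_0}\mathcal W.$$

The last kernel depends on its initial state only through the total, and each of its rows is a mixture of the laws $\mathcal U_s$. Consider the chain with this kernel, started from $\pi\mathcal R$. Given its totals, its states are independent with laws $\mathcal U_{S_1},\dots,\mathcal U_{S_N}$.

Since $N$ is fixed and each true snapshot has law $\pi$, we can couple this chain with the true data one step at a time, with failure probability $o(1)$. In particular, the joint laws of their totals differ by $o(1)$. The true data are thus within $o(1)$ of the idealized data in the proof of Corollary 1, and the argument given there yields (1). ∎
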